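# The Logarithmic Cost of Translation-Invariant Linear Selection in Kernel Regression for Missing at Random Functional Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression for functional spatial data has been studied under a missing at random condition imposed one site at a time. This condition lets nonresponse at a site depend on the responses elsewhere. We determine the cost of such dependence for i.i.d. errors with a bounded density, when selection is driven by a translation-invariant linear filter of the errors at the other sites. The link has bounded variation and is bounded below near the target. For every filter, the noise variance of the complete-case estimator grows by a factor of at most $1+O(\chi\log\hat n)$. Here $\hat n$ is the number of sites, and $\chi\le1$ measures the clustering of the covariates near the target. If the kernel window contains enough sites, the centred and standardized estimator is asymptotically standard normal when $\chi\log\hat n\to0$. Gaussian examples with filters of growing range show that boundedness of $\chi\log\hat n$ is not sufficient. In lattice dimension at least two, they attain the leading constant of the variance bound, while isotropic filters incur no logarithm. Finally, for each large fixed range $R$, we construct a clustered design, with no responses between clusters, on which an unknown random effect in the selection divides the effective sample size of every estimator by a factor of order $\log R$.

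## 1. Introduction

In environmental monitoring, a curve recorded at each station is often used to explain a scalar response that is sometimes lost. The loss need not have a local cause. A pollution episode in the surrounding area may affect whether a station reports, even when the station's own reading plays no part.

Kernel regression on curves is developed in [2], and its spatial version in [3]. Central limit theorems for kernel estimators on mixing fields go back to Tran [4], and El Machkouri [5] obtained one for densities under minimal bandwidth conditions. Responses missing at random (MAR) are treated in [6] for vector covariates and in [7, 8] for functional ones. Alshahrani, Almanjahie, Benchikh, Fetitah and Attouch [1] bring these subjects together. They give a convergence rate and a normal limit for the complete-case kernel estimator on a stationary lattice field with i.i.d. errors.

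The MAR condition of [1] concerns one site at a time, unlike Rubin's condition on the whole sample [9]. It allows the indicator at site $i$ to depend on the error at site $l$, and conversely. The observed errors at the two sites can then be correlated, although the errors themselves are independent. This correlation does not appear in the covariance calculation of [1, equation (58)]. We ask how far the conclusions of [1] extend when it is present. We work with a class containing the stationary Gaussian selection models, in the spirit of [10, 11], that satisfy the one-site condition.

Nonresponse that depends on other variables but not on the missing one is studied in [12, 13] for independent copies of a vector. The closest bounds that we know for a single large sample concern experiments with interference. Sävje, Aronow and Hudgens [14] obtain a variance factor proportional to the number of interacting units. Li and Wager [15] obtain a bounded factor for smooth responses on random graphs. For threshold rules, the classical bound on total influence [16] leads to the square root of the number of neighbours. Section 5.3 shows that this order occurs when the weights vary from site to site.

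We show that translation invariance reduces this polynomial factor to a logarithm, without smoothness of the link or mixing of the selection field (Theorems 1 and 2). We then show that the logarithm is necessary in two senses. A two-sided exponential filter of growing range produces it in the limit law of the estimator (Theorem 3). For a fixed large range, a particular clustered design and an unknown random effect, no other estimator avoids it (Theorem 4). We are not aware of earlier versions of these results.

Several tools are borrowed. The covariance identity is a discrete form of the variance formula for Skorokhod integrals [17], written with the zero-bias transformation [18]. The weight $(1-\rho^2)^{-1/2}$ is familiar from Berman's work on local times [19]. Computing an information bound by projection and completeness is a standard semiparametric method [20, 21]. The main new steps are an inequality for the autocorrelations of a filter (Lemma 5) and the evaluation of the information (Lemma 8).

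Sections 2 and 3 give the model and hypotheses. Section 4 states the results, Section 5 works out examples, and Section 6 contains the proofs.

## 2. The Estimator and the Spatial Model

Let $(\mathcal E,d)$ be a separable semimetric space, with $d$ satisfying the triangle inequality, and fix $x\in\mathcal E$. We observe $(X_i,\delta_i,\delta_iY_i)$ on
$$\mathcal I_n=\prod_{k=1}^N\{1,\dots,n_k\}\subset\mathbb Z^N .$$
The sides tend to infinity with bounded ratios. Put $\hat n=n_1\cdots n_N$ and $n_*=\max_kn_k$, so that $\log n_*=N^{-1}\log\hat n+O(1)$.

The model is
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad \delta_i=\mathbf 1\{U_i\le G(X_i,L_i)\},\tag{1}$$
$$L_i=\xi_i+W_i,\qquad W_i=\sum_{j\in\mathbb Z^N}a_j\varepsilon_{i+j},\qquad a_0=0,\qquad \sum_ja_j^2=1.\tag{2}$$
The field $(X_i,\xi_i)$ of covariates and real random effects is strictly stationary. The errors $\varepsilon_i$ are i.i.d., and the $U_i$ are i.i.d. uniform on $[0,1]$. These three fields are independent, and $G$ is a measurable function with values in $[0,1]$. The filter $a$ is deterministic, and its normalization only fixes the scale of $L_i$.

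Since $a_0=0$, the error $\varepsilon_i$ is independent of $(X_i,\delta_i)$. Hence
$$P(\delta_i=1\mid X_i,Y_i)=P(\delta_i=1\mid X_i),\tag{3}$$
which is the MAR condition of [1]. Two familiar mechanisms are covered.

(i) *Spatial lag selection.* For summable $a$ and integrable responses, the choice $\xi_i=\sigma^{-1}\sum_ja_jm(X_{i+j})$ gives $L_i=\sigma^{-1}\sum_ja_jY_{i+j}$.

(ii) *Gaussian selection.* Let $(\varepsilon_i,L_i)$ be a jointly stationary Gaussian field, independent of $X$, with i.i.d. errors. Projection on the errors gives $L_i=\xi_i+\sum_ja_j\varepsilon_{i+j}$ with $a\in\ell^2$ and $\xi$ independent of $\varepsilon$. For a nonconstant monotone link, (3) holds exactly when $a_0=0$. Thus (2) covers all these MAR models, apart from the classical case $a=0$.

With $K_i=K(d(x,X_i)/h)$ and $h=h_n$, the estimator of [1] is
$$\tilde m_n(x)=\frac{\sum_{i\in\mathcal I_n}\delta_iK_iY_i}{\sum_{i\in\mathcal I_n}\delta_iK_i},$$
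where $0/0=0$.

## 3. Notations and Hypotheses

Let $B(x,h)$ be the closed ball and $\phi(h)=P(X_0\in B(x,h))$. Define
$$v_n=\hat n\,EK_0^2,\qquad \chi_n=\sup_{j\ne0}\frac{E[K_0K_j]}{EK_0^2}\le1 .$$
For the box kernel, $\chi_n$ is the supremum of $P(X_j\in B(x,h)\mid X_0\in B(x,h))$ over $j\neq0$.

For the filter, put
$$\rho_j=\sum_la_la_{l+j},\qquad \theta_j=\sqrt{1-\rho_j^2},\qquad \Lambda(a,R)=\sum_{0<\|j\|_\infty\le R}\frac{a_j^2}{\theta_j},$$
and $\Lambda_n=\Lambda(a,n_*)$. We have $\theta_j>0$ for $j\neq0$, since a nonzero square-summable sequence cannot be periodic up to sign. The *range* of $a$ is $\sup\{\|j\|_\infty:a_j\ne0\}$. We call $a$ *isotropic* if it is invariant under permutations and sign changes of the coordinates.

The filter, the link and the law of $(X,\xi)$ may depend on $n$. The error law and the constants below do not.

**(A1)** The errors have mean zero, variance one and a bounded density.

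**(A2)** For $u\in B(x,h_0)$, the function $G(u,\cdot)$ is at least $p_0>0$ and has total variation at most $\Delta$.

**(A3)** We have $h\le h_0$ and $h\to0$. The kernel satisfies $0\le K\le1$, vanishes outside $[0,1]$, and has $EK_0^2\ge c\,\phi(h)>0$. Also $|m(u)-m(x)|\le C\,d(u,x)^\kappa$ for some $\kappa\in(0,1]$.

**(A4)** $v_n\to\infty$ and $v_n/\sum_{i\in\mathcal I_n}K_i^2=O_P(1)$.

*Comments on the hypotheses.*

(i) Condition (A2) permits thresholds and arbitrarily steep links. A filter that depends on $n$ arises when a fixed physical neighbourhood is sampled on finer and finer grids.

(ii) By (A3), $v_n\asymp\hat n\phi(h)$. Condition (A4) says that the window is not abnormally empty. For independent covariates, it follows from $v_n\to\infty$. By Chebyshev's inequality, it also holds when the two-site mixing coefficients are summable over $\mathbb Z^N$, uniformly in $n$, and $\hat n\phi(h)^2\to\infty$.

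(iii) The local dependence hypothesis (H1) of [1] bounds $\chi_n$ by a constant times a positive power of $\phi(h)$. We do not impose it, since we want to find how small $\chi_n$ must be.

## 4. Theoretical Results

With sums over $\mathcal I_n$, write
$$T_n=\sum K_i\delta_i\varepsilon_i,\qquad V_n=\sum K_i^2\delta_i,\qquad B_n=\frac{\sum\delta_iK_i(m(X_i)-m(x))}{\sum\delta_iK_i}.$$
Then $|B_n|\le Ch^\kappa$. When $V_n>0$, the centred and standardized estimator is
$$Z_n=\frac{\sum\delta_iK_i}{\sigma\sqrt{V_n}}\,\big(\tilde m_n(x)-m(x)-B_n\big)=\frac{T_n}{\sqrt{V_n}}.\tag{4}$$
If selection were independent of the errors, we would have $ET_n^2=EV_n$. The first result bounds the discrepancy.

**Theorem 1.** *Under (A1)–(A3), $ET_n=0$ and*
$$|ET_n^2-EV_n|\le c_\varepsilon\Delta^2\,v_n\chi_n\Lambda_n,\tag{5}$$
*where $c_\varepsilon$ depends only on the error law and equals $1/(2\pi)$ for Gaussian errors. For every filter of range $R\le\infty$,*
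$$\Lambda_n\le\log\min(R,n_*)+66.\tag{6}$$
*If $N\ge2$ and the filter is isotropic, then $\Lambda_n\le58$. If (A4) also holds, then*
$$\tilde m_n(x)-m(x)=O_P\left(h^\kappa+\sqrt{\frac{1+\chi_n\Lambda_n}{\hat n\phi(h)}}\right).\tag{7}$$

**Theorem 2.** *Under (A1)–(A4), if $\chi_n(1+\Lambda_n)\to0$, then $Z_n\xrightarrow{D}\mathcal N(0,1)$. In particular, each of the following is sufficient:*

(i) *$\chi_n\log\hat n\to0$;*

(ii) *$\chi_n\to0$, $N\ge2$, and the filters are isotropic;*

(iii) *$\chi_n\to0$, and the filter does not depend on $n$.*

*If also $\hat n\phi(h)h^{2\kappa}\to0$, then $B_n$ may be omitted from the centring.*

Suppose that $\sum\delta_iK_i^r/(\hat nEK_0^r)$ converges in probability to a constant response rate $p$ for $r=1,2$. Then Theorem 2 takes the form given in [1], with asymptotic variance $\sigma^2EK_0^2/(\hat n\,p\,(EK_0)^2)$.

For the lower bounds, fix $p$ and $\Delta>0$ with $0<p-\Delta/2<p+\Delta/2<1$. For a large integer $R$, put $\lambda=\lfloor R/\log^2R\rfloor$, and let $e_1$ be the first coordinate vector. The **mechanism $\mathcal M_R$** is defined as follows.

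- The errors are standard Gaussian.
- The $\xi_i$ are i.i.d. $\mathcal N(0,R^{-2})$ and independent of $X$.
- The weight $a_{ke_1}$ is proportional to $e^{-|k|/\lambda}$ for $0<|k|\le R$. All other weights vanish.
- The link equals $p+\Delta/2$ when $L_i\le0$, and $p-\Delta/2$ otherwise.

Under $\mathcal M_R$, each $\delta_i$ is Bernoulli($p$) and independent of $(X_i,Y_i)$.

**Theorem 3.** *Let $\mu$ be a covariate law for which (A3) holds. Let $R=R_n\to\infty$ satisfy $R\le n_1$ and $R\log R=o(\sqrt{v_n})$, and let $w=w_n\in[\phi(h),1]$. There is a stationary $R$-dependent design with marginal $\mu$, i.i.d. when $w=1$, that satisfies (A4) and*
$$\chi_n\sim\frac{(EK_0)^2}{w\,EK_0^2}.$$
*For this design and the mechanism $\mathcal M_R$,*
$$ET_n^2-EV_n\sim\frac{\Delta^2}{2\pi}\,v_n\chi_n\log R\tag{8}$$
*and*
$$\Big(1+\frac{\Delta^2}{2\pi p}\,\chi_n\log R\Big)^{-1/2}Z_n\xrightarrow{D}\mathcal N(0,1).\tag{9}$$

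The next result concerns all estimators.

**Theorem 4.** *Let $\sigma=1$. Let $\mu$ be a law on $B(x,h_0)$ that charges every ball around $x$, and suppose that there is a point $x_\infty\notin B(x,h_0)$. Fix a sufficiently large $R$. Use the errors, filter and link of $\mathcal M_R$, except that $G(x_\infty,\cdot)=0$.*

*There is a stationary finitely dependent design, not depending on $n$, with marginal $w\mu+(1-w)\,\mathrm{Dirac}(x_\infty)$ for some $w\in[1/32,1/8]$, and with the following property. If $h\to0$ and*
$$\eta_n:=\frac{\Delta}{3p}\sqrt{\frac{\log R}{\hat n\phi(h)}}\le h^\kappa,$$
*then*
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{m,\xi}\ P\big(|\hat m-m(x)|\ge\eta_n/2\big)\ge\frac14 .$$
*The infimum is over all estimators, which may know the design law, error law, filter and link. The supremum is over functions with $|m(u)-m(u')|\le d(u,u')^\kappa$ and over random effects as in Section 2.*

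At a bandwidth with $h^\kappa\asymp\eta_n$, this matches (7), including the dependence on $R$.

The theorems rest on four lemmas.

**Lemma 5.** *For every filter as in (2) and every integer $R\ge1$, $\Lambda(a,R)\le\log R+66$. If $N\ge2$ and $a$ is isotropic, then $\Lambda(a,R)\le58$.*

**Lemma 6.** *Assume (A1) and (A2), and let $\mathcal G=\sigma(X,\xi)$. For $j=l-i\ne0$, on the event that $X_i,X_l\in B(x,h_0)$,*
$$\big|E[\delta_i\varepsilon_i\delta_l\varepsilon_l\mid\mathcal G]\big|\le c_\varepsilon\Delta^2\,\frac{|a_ja_{-j}|}{\theta_j}.$$

Under $\mathcal M_R$, we abbreviate the site $ke_1$ to $k$ and put $\gamma_k=E[\delta_0\varepsilon_0\delta_k\varepsilon_k]$ for $k\neq0$.

**Lemma 7.** *Under $\mathcal M_R$, $0\le\gamma_k\le\Delta^2a_k^2/(2\pi\theta_k)$. As $R\to\infty$,*
$$\sum_{0<|k|\le\lambda}\gamma_k\sim\frac{\Delta^2}{2\pi}\log R,\qquad\sum_{|k|>\lambda}\gamma_k=O(1),\qquad\sum_{k\ne0}\frac{a_k^4}{\theta_k^3}=O(1).$$

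For the last lemma, we observe only $O=(\delta_i,\delta_iY_i)_{1\le i\le R}$, with $Y_i=t+\varepsilon_i$. Let $\psi(\xi_1,\dots,\xi_R)$ be bounded and centred under $\mathcal M_R$. For small $|t|$, let $P_t^\psi$ be the law of $O$ when the density of $(\xi_1,\dots,\xi_R)$ is multiplied by $1+t\psi$. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 8.** *For each such $\psi$, the limit $I(\psi)=\lim_{t\to0}4t^{-2}d_H^2(P_t^\psi,P_0)$ exists. As $R\to\infty$,*
$$\inf_\psi I(\psi)\sim\frac{2\pi p^2R}{\Delta^2\log R}.$$

Under selection independent of the errors, these $R$ sites would carry information $pR$.

## 5. Examples and Applications

*5.1. Independent Covariates and the Exact Constant.* Let $N\ge2$ and take $w=1$ in Theorem 3. The complete data $(X_i,Y_i)$ are then i.i.d., and $\chi_n\asymp\phi(h)$. Suppose that $\chi_n\log\hat n\to\ell\in(0,\infty)$. Since $v_n\ge c\,n_1^2/\log n_1$, we may take $R=\lfloor n_1/\log^2n_1\rfloor$, for which $\log R\sim\log n_*$. By (8), the bound (5)–(6) for filters of unrestricted range is attained asymptotically. Moreover,
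$$Z_n\xrightarrow{D}\mathcal N\Big(0,\ 1+\frac{\Delta^2\ell}{2\pi Np}\Big).$$

*5.2. Smaller Bandwidths.* Let $N\ge1$, $\phi(h)\log\hat n\to0$ and $v_n\ge\hat n^b$ for some $b>0$. Take $R=\lfloor\hat n^\beta\rfloor$ with $0<\beta<\min(b/2,1/N)$. For any $\ell>0$, the choice
$$w=\frac{(EK_0)^2\log\hat n}{\ell\,EK_0^2}$$
is eventually admissible and gives $\chi_n\log\hat n\to\ell$. The limit law of $Z_n$ then has variance $1+\Delta^2\beta\ell/(2\pi p)$. Thus Theorem 2(i) cannot be extended to any positive limit of $\chi_n\log\hat n$.

The choice $w=\phi(h)$ gives $\chi_n\asymp1$, so that $\tilde m_n(x)-m(x)-B_n$ has exact order $\sqrt{\log\hat n/(\hat n\phi(h))}$. The designs of this subsection do not satisfy (H1) of [1]. They show how far that hypothesis can be relaxed.

*5.3. Weights That Vary with the Site.* Divide the sites into districts of size $J\ge2$. Let $L_i$ be the normalized sum of the other Gaussian errors in the district of $i$, and use the link of $\mathcal M_R$. Two indices in one district have correlation $(J-2)/(J-1)$. Formula (13) below, after smoothing the link, gives
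$$E[\delta_i\varepsilon_i\delta_l\varepsilon_l]=\frac{\Delta^2}{2\pi\sqrt{2J-3}}.$$
The sum over $l$ is of order $\sqrt J$. The logarithmic bound therefore fails without translation invariance.

## 6. Proofs of the Main Results

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $R$. We use two published results.

**(RV)** [22, Theorem 1.1]. If finitely many independent real variables have densities bounded by $M$, the orthogonal projection of their vector onto an $s$-dimensional subspace has density at most $(C_0M)^s$, where $C_0$ is absolute. Density bounds pass to weak limits, so the result also applies to the square-summable linear forms below.

**(CS)** [23, Theorem 2.6]. If $\zeta_b$ is a finite, centred, 2-dependent sequence whose sum has variance one, the Kolmogorov distance from that sum to $\mathcal N(0,1)$ is at most $C\sum_bE|\zeta_b|^3$.

*Proof (Lemma 5).* Let $\nu(A)=\sum_{l\in A}a_l^2$, a probability measure on $\mathbb Z^N$. The term $l=0$ in $\rho_j$ vanishes, so the Cauchy–Schwarz inequality gives $\rho_j^2\le1-a_j^2$. Also,
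$$\sum_l|a_{l+j}^2-a_l^2|\le\|a_{\cdot+j}-a\|_2\,\|a_{\cdot+j}+a\|_2=2\theta_j.$$
Hence, for every set $A$,
$$\theta_j\ge|a_j|,\qquad\theta_j\ge|\nu(A)-\nu(A+j)|.\tag{10}$$

*Step 1: one line.* Let $u$ be a primitive lattice vector, $\alpha_k=a_{ku}^2$, and $A_k=\alpha_1+\dots+\alpha_k$. Apply (10) to half-lines in $\mathbb Zu$. It shows that any $k$ consecutive terms of $\alpha$ have sum at most $\theta_{ku}$. Therefore
$$\theta_{ku}\ge\max\Big\{A_k,\ \sqrt{\alpha_k},\ \frac{A_R}{\lceil R/k\rceil}\Big\},\qquad1\le k\le R.\tag{11}$$
Assume $A_R>0$ and put $t=A_R/\sqrt R$. We split $\sum_{k=1}^R\alpha_k/\theta_{ku}$ into three parts.

- Among the indices with $A_k>t$, the first contributes at most $1$. Each later one contributes at most $\alpha_k/A_k\le\log(A_k/A_{k-1})$. Their total is at most $1+\frac12\log R$.
- The remaining indices have total mass at most $t$. Those with $k\le\sqrt R$ contribute at most $\sum\sqrt{\alpha_k}\le(t\sqrt R)^{1/2}\le1$.
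- The remaining indices with $k>\sqrt R$ have $\theta_{ku}\ge t/2$, so they contribute at most $2$.

The same holds for $-u$. Thus a line through the origin contributes at most $\log R+8$ to $\Lambda(a,R)$.

*Step 2: two directions.* Let $S\subset\mathbb Z^N$ be finite and not contained in a line through the origin, with $\theta_j\le t$ on $S$. We claim that
$$\nu(S)\le19\,t^{4/3}.\tag{12}$$
Choose a projection $\Pi$ onto two coordinates such that $\Pi S$ spans $\mathbb R^2$. Choose $j_1,j_2\in S$ to maximize $|\det(\Pi j_1,\Pi j_2)|$. For each site $l$, write $\Pi l=y_1\Pi j_1+y_2\Pi j_2$, and assign $l$ to the cell $(\lfloor y_1\rfloor,\lfloor y_2\rfloor)$. By Cramer's rule, $|y_1|,|y_2|\le1$ on $S$. Hence $S$ meets at most nine cells.

Let $b(z)$ be the square root of the $\nu$-mass of cell $z\in\mathbb Z^2$, so that $\|b\|_2=1$. Translation by $j_s$ moves the cells one step in direction $s$. Write $\nabla_s$ for the forward difference in that direction. The triangle inequality within each cell gives
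$$\|\nabla_sb\|_2\le\min_\pm\|a_{\cdot+j_s}\pm a\|_2=\sqrt{2(1-|\rho_{j_s}|)}\le\sqrt2\,t.$$
Each value of a summable function $g\ge0$ on $\mathbb Z^2$ is at most half its variation along its row, and at most half its variation along its column. Multiplying and summing gives the discrete Sobolev inequality
$$\sum g^2\le\tfrac14\|\nabla_1g\|_1\|\nabla_2g\|_1 .$$
For $g=b^2$, we have $\|\nabla_sg\|_1\le2\sqrt2\,t$, and hence $\sum b^4\le2t^2$. For $g=b^3$, we have $\|\nabla_sg\|_1\le3\|b^2\|_2\|\nabla_sb\|_2\le6t^2$, and hence $\sum b^6\le9t^4$. Each cell thus has mass at most $(9t^4)^{1/3}$, which proves (12).

*Step 3: summation.* Put $S_t=\{j:0<\|j\|_\infty\le R,\ \theta_j\le t\}$. Let $\mathcal L$ be the line spanned by a minimizer of $\theta_j$ over $0<\|j\|_\infty\le R$. Every nonempty $S_t$ contains this minimizer. By (12), $\nu(S_t\setminus\mathcal L)\le19t^{4/3}$ for all $t$. The sites outside $\mathcal L$ therefore contribute
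$$\int_0^\infty\frac{\nu(S_t\setminus\mathcal L)}{t^2}\,dt\le\int_0^119\,t^{-2/3}dt+1=58.$$
Together with Step 1, this proves the first bound.

If $a$ is isotropic and $N\ge2$, each $S_t$ is invariant under permutations and sign changes. No nonempty $S_t$ then lies in a line through the origin, and the same integral bounds the whole sum. □

*Proof (Lemma 6).* Condition on $\mathcal G$ and integrate out $U_i$ and $U_l$. We must bound $E[\varepsilon_i\varepsilon_lg_i(W_i)g_l(W_l)]$, where $g_i=G(X_i,\xi_i+\cdot)$. Suppose first that $g_i$ and $g_l$ are smooth with bounded derivatives.

Let $\varepsilon^*$ have the zero-bias density $y\mapsto E[\varepsilon_0\mathbf 1\{\varepsilon_0>y\}]$. This density is at most $1/2$, and $E[\varepsilon_0f(\varepsilon_0)]=Ef'(\varepsilon^*)$ for Lipschitz $f$ [18].

Fix all errors except $\varepsilon_i$ and $\varepsilon_l$. Since $a_0=0$, the factor $\varepsilon_lg_i(W_i)$ depends only on $\varepsilon_l$, and $\varepsilon_ig_l(W_l)$ depends only on $\varepsilon_i$. Applying the identity to both factors gives
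$$E[\varepsilon_i\varepsilon_lg_i(W_i)g_l(W_l)]=a_ja_{-j}\,E[g_i'(W_i^*)g_l'(W_l^*)].\tag{13}$$
The star means that $\varepsilon_i$ and $\varepsilon_l$ are replaced by independent copies of $\varepsilon^*$.

The coefficient vectors of $W_i^*$ and $W_l^*$ have Gram determinant $\theta_j^2$. By (RV), the joint density is at most $c_\varepsilon/\theta_j$. For Gaussian errors, $\varepsilon^*$ is again standard Gaussian, and the maximum of the density is $1/(2\pi\theta_j)$. Since $\int|g_i'|$ and $\int|g_l'|$ are at most $\Delta$, the bound follows.

For general links, mollify $g_i$ and $g_l$. This does not increase their total variation. The approximations converge outside a countable set, and $W_i,W_l$ have densities, so dominated convergence applies. □

*Proof (Lemma 7).* Integrating out $U_i$ and $\xi_i$ replaces $\delta_i$ by $g(W_i)$, where
$$g(y)=p-\Delta/2+\Delta\,\Phi(-Ry)$$
and $\Phi$ is the standard normal distribution function. The function $-g'/\Delta$ is the density of $\xi_i$. Thus $E[g'(W_0)g'(W_k)]$ is $\Delta^2$ times the density of $(L_0,L_k)$ at the origin. By (13),
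$$\gamma_k=\frac{\Delta^2a_k^2}{2\pi d_k},\qquad d_k=\sqrt{(1+R^{-2})^2-\rho_k^2}\in[\theta_k,\ \theta_k+2/R].\tag{14}$$

Let $b_k=e^{-|k|/\lambda}$ for $k\in\mathbb Z$. Then
$$\|b\|_2^2\sim\lambda,\qquad\|b_{\cdot+1}-b\|_2^2=2\tanh\frac1{2\lambda}\le\frac1\lambda .$$
Deleting the terms with $k=0$ or $|k|>R$ changes $b$ by at most $\sqrt2$ in norm. Since $\theta_k\le\|a_{\cdot+k}-a\|_2$, we obtain, uniformly in $k\geq1$,
$$d_k\le(1+o(1))\,\frac{k+3\sqrt\lambda}{\lambda}.$$
Also $a_k^2\sim1/\lambda$ uniformly for $1\le k\le\lambda/\log R$. Hence
$$\sum_{0<|k|\le\lambda}\frac{a_k^2}{d_k}\ge(2-o(1))\sum_{1\le k\le\lambda/\log R}\frac1{k+3\sqrt\lambda}\sim\log R.$$
Lemma 5 gives the matching upper bound.

Finally, $a_k^2\asymp1/\lambda$ for $1\le k\le\lambda$. By (11), $\theta_k\ge c(k+\sqrt\lambda)/\lambda$ in this range, and $\theta_k\ge c$ for $\lambda<k\le R$. The other two estimates follow, because $\sum_{k\ge1}\lambda(k+\sqrt\lambda)^{-3}\le1/2$. □

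*Proof (Lemma 8).* All expectations are under $\mathcal M_R$ with $t=0$, and $\|\cdot\|$ denotes the $L^2$ norm. Here $\xi=(\xi_1,\dots,\xi_R)$.

*Step 1: scores.* Let $q_D(y)$ be the density of observing exactly the set $D$, with values $y$. It is the standard Gaussian density multiplied by
$$E\Big[\prod_{i\in D}g(W_i)\prod_{i\notin D}(1-g(W_i))\ \Big|\ \varepsilon_D=y\Big].$$
This factor is smooth, is bounded away from zero, and has bounded gradient. Translation of $\sqrt{q_D}$ is therefore differentiable in $L^2$. Let $\mathcal S$ be the resulting score for $t$ when $\psi=0$.

Put $\Psi=E[\psi(\xi)\mid O]$, which is bounded. Under $P_t^\psi$, the density is $q_D(1+t\Psi)$, evaluated at $y-t\mathbf 1$. This family is differentiable in quadratic mean with score $\mathcal S+\Psi$. Hence $I(\psi)=\|\mathcal S+\Psi\|^2$.

A centred function $F(O)\in L^2$ is orthogonal to every $\Psi$ exactly when $E[F\mid\xi]=0$. Let $\mathcal F$ be the space of these functions. Orthogonal projection gives
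$$\inf_\psi I(\psi)=\sup_{0\ne F\in\mathcal F}\frac{(E[\mathcal SF])^2}{\|F\|^2}.\tag{15}$$

*Step 2: the space $\mathcal F$.* We show that every $F\in\mathcal F$ has the form
$$F=\sum_{i=1}^R\delta_if_i(\varepsilon_i),\qquad Ef_i(\varepsilon_i)=0.\tag{16}$$
Möbius inversion over the observed set gives
$$F=\sum_{D\subseteq\{1,\dots,R\}}f_D(\varepsilon_D)\prod_{i\in D}\delta_i.$$
Each $f_D$ is square integrable, because every response pattern has conditional probability bounded away from zero. The condition $E[F\mid\xi]=0$ becomes
$$\sum_DE\Big[f_D(\varepsilon_D)\prod_{i\in D}G(z_i+W_i)\Big]=0.\tag{17}$$
This holds for almost every $z\in\mathbb R^R$, and hence for every $z$ by continuity.

Suppose that $f_D\ne0$ for some $D$ with $|D|\ge2$, and choose such a $D$ maximal under inclusion. For each $i\in D$ in turn, subtract from (17) its limit as $z_i\to+\infty$. This removes every term whose index set does not contain $D$. What remains is
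$$E\Big[f_D(\varepsilon_D)\prod_{i\in D}\mathbf 1\{W_i\le-z_i\}\Big]=0\quad\text{for all }z.$$
Thus $E[f_D(\varepsilon_D)\mid W_D]=0$.

Now $W_D=\mathsf A\varepsilon_D+\zeta$, where $\mathsf A=(a_{l-i})_{i,l\in D}$ and $\zeta$ is Gaussian and independent of $\varepsilon_D$. Up to a nonzero factor, $\det\mathsf A$ is a polynomial with integer coefficients evaluated at $e^{-1/\lambda}$. The polynomial is nonzero, since its value at $1$ is $\pm(|D|-1)$. As $e^{-1/\lambda}$ is transcendental, $\mathsf A$ is invertible.

The characteristic function of $\zeta$ has no zeros. Therefore
$$E\big[f_D(\varepsilon_D)\,e^{\mathrm i\langle s,\mathsf A\varepsilon_D\rangle}\big]=0\quad\text{for every }s .$$
Fourier uniqueness gives $f_D=0$, a contradiction.

Equation (17) now reads $f_\emptyset+\sum_iEf_i(\varepsilon_i)\,EG(z_i+W_i)=0$. Each function $z_i\mapsto EG(z_i+W_i)$ is nonconstant, so (16) follows.

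*Step 3: two facts about $F$.* Put $c_i=E[\varepsilon_if_i(\varepsilon_i)]$. For bounded $f_i$, differentiate the identity $E[\delta_if_i(t+\varepsilon_i)]=p\,Ef_i(t+\varepsilon_i)$ at zero. Extending by $L^2$ continuity gives the first relation in
$$E[\mathcal SF]=p\sum_ic_i,\qquad\|F\|^2\ge E\operatorname{Var}(F\mid\varepsilon,\xi)\ge c\sum_i\|f_i\|^2.\tag{18}$$
The second holds because the $\delta_i$ are conditionally independent, with variances bounded below.

*Step 4: comparison with the complete-case sum.* Put
$$T=\sum_{i=1}^R\delta_i\varepsilon_i,\qquad\Gamma=p+\sum_{k\ne0}\gamma_k,\qquad Q_i(y)=E[\delta_iT\mid\varepsilon_i=y].$$
By Lemma 7, $\|T\|^2\le R\Gamma$ and $\Gamma\sim\Delta^2\log R/(2\pi)$. Gaussian integration by parts in each $\varepsilon_l$ gives
$$Q_i(y)=py+\sum_{l\ne i}a_{l-i}\,E[g'(W_i)g(W_l)\mid\varepsilon_i=y],$$
where $l$ runs over $\{1,\dots,R\}$. Differentiating in $y$ and using Bayes' formula, we get
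$$Q_i'(y)=p+\sum_{l\ne i}\gamma_{l-i}\,\omega_{l-i}(y).\tag{19}$$
Here $\omega_k$ is the density of $\varepsilon_0$ given $L_0=L_k=0$, divided by the standard Gaussian density. That conditional law is $\mathcal N(0,1-r_k)$, with
$$r_k=\frac{a_k^2(1+R^{-2})}{d_k^2}\le\frac{a_k^2}{\theta_k^2}\le\frac23 .$$
For the last inequality, note that the terms $l=0$ and $l=-k$ in $\rho_k$ vanish. Since $a$ is symmetric, $|\rho_k|\le1-a_k^2$ and $a_k^2\le1/2$. Hence $\theta_k^2\ge2a_k^2-a_k^4\ge\frac32a_k^2$.

A Gaussian integral now gives
$$\|\omega_k-1\|^2=(1-r_k^2)^{-1/2}-1\le r_k^2.$$
Thus $\sum_k\gamma_k\|\omega_k-1\|=O(1)$ by Lemma 7. By (19) and the same lemma, $\|Q_i'-\Gamma\|=O(1)$ when $\lambda<i\le R-\lambda$. For the other $2\lambda$ sites, it is $O(\log R)$. Since $\lambda\log^2R\le R$,
$$\sum_i\|Q_i'-\Gamma\|^2=O(R).\tag{20}$$

We have $E[TF]=\sum_iE[f_i(\varepsilon_i)Q_i(\varepsilon_i)]$. As $f_i$ is centred, the Gaussian Poincaré inequality gives
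$$\big|E[f_i(\varepsilon_i)Q_i(\varepsilon_i)]-\Gamma c_i\big|\le\|f_i\|\,\|Q_i'-\Gamma\|.$$
Summing over $i$ and using (18) and (20), we obtain
$$\Gamma\,\Big|\sum_ic_i\Big|\le\big(\sqrt{R\Gamma}+C\sqrt R\big)\|F\|.$$
The supremum in (15) is therefore at most $(1+o(1))p^2R/\Gamma$. The choice $F=T\in\mathcal F$ shows that it is at least $p^2R/\Gamma$. □

*Proof (Theorem 1).* The error $\varepsilon_i$ is independent of $(K_i,\delta_i)$. Hence $ET_n=0$, and the diagonal terms of $ET_n^2$ sum to $EV_n$. By Lemma 6, the symmetry $\theta_j=\theta_{-j}$, and $2|a_ja_{-j}|\le a_j^2+a_{-j}^2$,
$$E\sum_{i\ne l}K_iK_l\,\big|E[\delta_i\varepsilon_i\delta_l\varepsilon_l\mid\mathcal G]\big|\le c_\varepsilon\Delta^2v_n\chi_n\Lambda_n.\tag{21}$$
This proves (5). Lemma 5 gives the bounds on $\Lambda_n$.

Next, $V_n\ge\sum K_i^2\mathbf 1\{U_i\le p_0\}$. Given $X$, the right side has mean $p_0\sum K_i^2$ and variance at most $\sum K_i^2$. Under (A4), Chebyshev's inequality yields
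$$v_n/V_n=O_P(1).\tag{22}$$
Since $\sum\delta_iK_i\ge V_n$ and $EV_n\le v_n$, (7) follows from (4), (5) and (22). □

*Proof (Theorem 2).* Choose $\tau=\tau_n\to0$ with $\chi_n/\tau\to0$, and let $I=\{i\in\mathcal I_n:K_i>\tau\}$. We have $E\sum_{i\in\mathcal I_n\setminus I}K_i^2\le\tau^2\hat n\phi(h)=o(v_n)$. By (21), the sites outside $I$ contribute $o_P(\sqrt{v_n})$ to $T_n$. They contribute $o_P(v_n)$ to $V_n$.

For $i\in I$, define $\delta_i^\circ$ by (1)–(2), with the same $U_i$, after replacing the errors on $I$ by independent copies. Using the original errors, put
$$T^\circ=\sum_{i\in I}K_i\delta_i^\circ\varepsilon_i,\qquad V^\circ=\sum_{i\in I}K_i^2\delta_i^\circ.$$

Let $s_i=\sum_{l\in I}a_{l-i}^2$, and condition on $\mathcal G$. If $s_i\le1/2$, the unchanged part of $W_i$ has density at most $C$, by (RV). It is independent of the replaced part and of its replacement, whose difference has variance $2s_i$. A function $f$ of total variation at most $\Delta$ satisfies
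$$\int|f(z+y)-f(z+y')|\,dz\le\Delta|y-y'|.$$
Consequently, $P(\delta_i\ne\delta_i^\circ\mid\mathcal G)\le C\sqrt{s_i}$. This bound is trivial when $s_i>1/2$.

Since $K_i^2\mathbf 1\{l\in I\}\le K_iK_l/\tau$, we have $E\sum K_i^2s_i\le v_n\chi_n/\tau$. The Cauchy–Schwarz inequality then gives
$$E\sum_{i\in I}K_i^2\,\mathbf 1\{\delta_i\ne\delta_i^\circ\}\le Cv_n\sqrt{\chi_n/\tau}=o(v_n).\tag{23}$$

For distinct $i,l\in I$,
$$E[\varepsilon_i\varepsilon_l(\delta_i-\delta_i^\circ)(\delta_l-\delta_l^\circ)\mid\mathcal G]=E[\varepsilon_i\varepsilon_l\delta_i\delta_l\mid\mathcal G].$$
Indeed, in each of the other three terms, one of $\varepsilon_i,\varepsilon_l$ is independent of all remaining factors. Also, $\varepsilon_i$ is conditionally independent of $\delta_i-\delta_i^\circ$. Thus (21) and (23) give
$$T_n-T^\circ=o_P(\sqrt{v_n}),\qquad V_n-V^\circ=o_P(v_n).$$

Given $\mathcal G$ and $(\delta_i^\circ)_{i\in I}$, the variable $T^\circ$ is a weighted sum of i.i.d. errors. The weights lie in $[0,1]$, and their squares sum to $V^\circ$, which tends to infinity in probability by (22). Lindeberg's theorem gives $T^\circ/\sqrt{V^\circ}\xrightarrow{D}\mathcal N(0,1)$. By (22) and Slutsky's theorem, $Z_n$ has the same limit.

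Cases (i) and (ii) follow from Lemma 5. In case (iii), $\theta_j\to1$ as $\|j\|_\infty\to\infty$, so $\Lambda_n$ is bounded. Finally, $\sum\delta_iK_i/\sqrt{V_n}=O_P(\sqrt{\hat n\phi(h)})$, which proves the assertion about $B_n$. □

*Proof (Theorem 3).* Place independent Bernoulli seeds on $\mathbb Z^N$. Call $i$ *exposed* if one of $i,i-e_1,\dots,i-(R-1)e_1$ carries a seed. Choose the seed probability $s$ so that $1-(1-s)^R=w$.

Given the seeds, generate the covariates independently. An exposed site falls in $B(x,h)$ with probability $\phi(h)/w$, and an unexposed site never does. Inside and outside the ball, use the corresponding conditional laws of $\mu$. This design is stationary and $R$-dependent, has marginal $\mu$, and is i.i.d. when $w=1$.

For $j\ne0$,
$$E[K_0K_j]=\frac{(EK_0)^2}{w^2}\,P(0\text{ and }j\text{ are exposed}).$$
The last probability is at most $w$. For $j=ke_1$ with $|k|\le R$, it is at least $1-(1-s)^{R-|k|}\ge w(1-|k|/R)$. This proves the formula for $\chi_n$. Furthermore,
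$$ET_n^2-EV_n=\hat n\sum_{0<|k|\le R}\Big(1-\frac{|k|}{n_1}\Big)E[K_0K_{ke_1}]\,\gamma_k.$$
Since $\lambda=o(R)$ and $R\le n_1$, Lemma 7 gives (8).

We have $EV_n=pv_n$. The variances of $V_n$ and $\sum K_i^2$ are at most $(4R+1)v_n=o(v_n^2)$. Hence (A4) holds, and $V_n/(pv_n)\to1$ in probability.

It remains to prove normality of $T_n$. Cut each row parallel to $e_1$ into blocks of length between $R$ and $2R$, and let $T_b$ be the contribution of block $b$. Listed row by row, these variables are centred and 2-dependent. All covariances are nonnegative, so $\sum_bET_b^2\le ET_n^2$.

We have $|T_b|\le2R\max_{i\in b}|\varepsilon_i|$. Also, $T_b=0$ unless the block has a covariate in the ball, an event independent of the errors and of probability at most $|b|\phi(h)$. Splitting according to whether the maximum exceeds $\log R$ gives
$$\sum_bE|T_b|^3\le2R\log R\;ET_n^2+\hat n\phi(h)\,(2R)^4\,E\big[|\varepsilon_0|^3\mathbf 1\{|\varepsilon_0|>\log R\}\big].$$
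The second term is $o(v_n)$. Since $ET_n^2\ge pv_n$ and $R\log R=o(\sqrt{v_n})$, the whole expression is $o((ET_n^2)^{3/2})$. Now (CS) and Slutsky's theorem give (9). □

*Proof (Theorem 4).* Place independent seeds with probability $1/(8R)$. A seed with no other seed within distance $4R$ in its row starts a *run* of $R$ consecutive sites in direction $e_1$. Give all sites of a run one covariate drawn from $\mu$, independently between runs. Give all other sites the value $x_\infty$. This design is stationary and finitely dependent. A site belongs to a run with probability
$$w=\frac18\Big(1-\frac1{8R}\Big)^{8R}\in[1/32,1/8].$$

Since $2\pi<7$, Lemma 8 provides, for large $R$, a bounded $\psi$ with
$$I(\psi)\le\frac{7p^2R}{\Delta^2\log R}.$$
We compare two hypotheses. Under the first, $m=0$ and $\xi$ is as in $\mathcal M_R$. Under the second,
$$m(u)=\eta_n\big(1-(d(x,u)/h)^\kappa\big)_+,$$
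and the density of the random effects on a run with covariate $u$ is multiplied by $1+m(u)\psi$, independently between runs. This is a valid law for large $n$, because $\eta_n\to0$. The field $(X,\xi)$ remains stationary and independent of the errors. The Hölder condition holds because $\eta_n\le h^\kappa$.

Give the statistician the seeds, the entire covariate field, and the observations on every run that meets $\mathcal I_n$. No response outside the runs is observed. Different runs use disjoint sets of errors, so their observations are conditionally independent. On a run with covariate $u$, the two laws are $P_0$ and $P^\psi_{m(u)}$.

The expected number of these runs with covariate in $B(x,h)$ is $(1+o(1))\hat n\phi(h)/R$. Squared Hellinger distance is subadditive over products. For the two experiments, it is therefore at most
$$\Big(\frac{I(\psi)}4+o(1)\Big)\,\eta_n^2\,\frac{\hat n\phi(h)}R\le\frac7{36}+o(1).$$
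Total variation distance is at most $d_H$, and hence at most $1/2$ for large $n$. The two values of $m(x)$ differ by $\eta_n$. Under at least one hypothesis, any estimator thus has error at least $\eta_n/2$ with probability at least $1/4$. □

## 7. Conclusion

Under (A1)–(A4), the standardized normal limit of the complete-case kernel estimator extends to translation-invariant linear selection of any range, provided that $\chi_n\log\hat n\to0$. This threshold is sharp when the filter may change with the sample size. For Gaussian errors and $N\ge2$, the variance bound has the exact leading term $\Delta^2v_n\chi_n\log\hat n/(2\pi N)$. A fixed filter, or an isotropic one with $N\ge2$, requires only $\chi_n\to0$.

The lower bound for arbitrary estimators has a narrower scope. It fixes $R$ before letting the sample grow, uses an unknown random effect, and has no responses between clusters. We have not proved it when $R$ grows as a power of $\hat n$, or when the response probability is bounded below at every site.
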